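\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Inv}{Inv}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\tW}{\widetilde W}
\newcommand{\tT}{\widetilde T}
\newcommand{\hC}{\widehat C}
\newcommand{\hR}{\widehat R}

\begin{document}

\title{\bf Solving Toeplitz Systems with Backward Error $2^{-p}$\\ at Deterministic Arithmetic Cost\\ $O(n\log n+n\log^2p)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Since 1980 the standard bound for solving a general $n\times n$ Toeplitz linear system has been $O(n\log^2n)$ arithmetic operations, a factor of $\log n$ above the cost of the Fast Fourier Transform. Solvers based on Low Rank Approximation {\em (LRA)} of an associated Cauchy-like matrix compute an approximate solution, at a cost polynomial in the number $p$ of bits of accuracy. We solve every system having a nonzero Toeplitz matrix, with normwise unstructured backward error $2^{-p}$, by a deterministic algorithm that performs $O(n\log n+n\log^2p)$ exact arithmetic operations. Given a bound $\kappa$ on the condition number, we thus obtain the solution and the determinant with relative error $\epsilon$ in $O(n\log n)$ operations whenever $\log(\kappa/\epsilon)\le2^{\sqrt{\log n}}$. The same holds for Hankel matrices and for Toeplitz-like matrices of bounded displacement rank. The gain persists in the Boolean model. If a Toeplitz system has $p$-bit integer entries, $p\ge\log n$, and the inverse matrix has norm at most $2^p$, then we solve it within $2^{-p}$ by $O(1)$ multiplications of $O(np)$-bit integers and $np\log^{O(1)}p$ further bit operations. The algorithms invert a hierarchical CUR approximation without forming its factors $C$ and $R$.
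\end{abstract}

\section{Introduction}

{\bf 1.1. The Toeplitz problem.}
An $n\times n$ Toeplitz matrix $T=(t_{i-j})$ can be multiplied by a vector in $O(n\log n)$ arithmetic operations by means of the Fast Fourier Transform (FFT). The superfast algorithms of \cite{BA80}, \cite{BGY80}, and \cite{M80} solve a system $T{\bf y}={\bf b}$ in $O(n\log^2n)$ operations. Such systems underlie linear prediction, Pad\'e approximation, and likelihood computations for stationary time series. Is the second logarithm necessary?

We study this question for the customary notion of a numerical solution. A vector $\widetilde{\bf y}$ has {\em backward error} at most $2^{-p}$ if
\begin{equation}\label{eqback}
\tT\widetilde{\bf y}={\bf b}\quad{\rm and}\quad\|\tT-T\|\le2^{-p}\|T\|
\end{equation}
for some matrix $\tT$, which need not be Toeplitz. To guarantee a small forward error, $p$ must exceed the logarithm of the condition number. Hence $p$ has order $\log n$ already for polynomially conditioned inputs, and it cannot be treated as a constant.

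A fast transform maps $T$ to a Cauchy-like matrix whose off-diagonal blocks admit LRA, and then the techniques of the Fast Multipole Method (FMM) apply. Luan, Pan, and Svadlenka \cite{LPS19} single out the computation of these LRAs as the bottleneck. Their {\em Superfast Multipole Method} computes them in CUR form by Cross-Approximation (C--A), at a cost sublinear in the number of entries of a block. They support it by tests on Cauchy-like matrices derived from Toeplitz matrices. Any method that writes down the factors $C$ and $R$, however, pays at least their size, and the ranks needed grow in proportion to $p$.

\medskip
{\bf 1.2. Our results.}
We invert such an approximation at a cost that can be much smaller than the size of its factors. All our algorithms are deterministic.

Main Result 1 (Theorem \ref{th1}) attains (\ref{eqback}) for every nonzero Toeplitz matrix in
\begin{equation}\label{eqcost}
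O(n\log n+n\log^2p)
\end{equation}
exact arithmetic operations. It requires no symmetry, definiteness, bound on the condition number, or assumption about leading minors. The first term accounts for a constant number of convolutions. The bound is $O(n\log n)$ for all $p\le2^{\sqrt{\log n}}$ and is $o(n\log^2n)$ for all $p=n^{o(1)}$. The algorithm also computes $\det\tT$, and it covers Hankel, Sylvester, and other matrices of bounded displacement rank of Toeplitz or Hankel type.

We deduce this from Main Result 2 (Theorem \ref{th2}) on Cauchy-like matrices with one set of distinct real knots. For bounded displacement rank its cost per unknown is polylogarithmic in $p$ and in the logarithm of the spread of the knots.

Main Result 3 (Theorem \ref{th3}) shows that the gain does not depend on unit-cost arithmetic. Let $p\ge\log n$, let $T$ and ${\bf b}$ have $p$-bit integer entries, and let $\|T^{-1}\|\le2^p$. Then solving the Toeplitz system within $2^{-p}$ takes $O(1)$ multiplications of $O(np)$-bit integers and $np\log^{O(1)}p$ further bit operations. Conversely, such a solver can multiply integers of this length (see the Appendix).

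The idea is as follows. A hierarchical solver couples a diagonal block $D$ to the rest of the matrix only through a small matrix $RD^{-1}C$. If $C$ and $R$ come from a cross-approximation of the Cauchy kernel, this matrix has a closed form, which involves only a bounded number of solves with $D$, whatever the rank. We can therefore afford diagonal blocks whose size $m$ is a fixed power of the rank. Exact superfast computations with these blocks cost $O(\log^2m)$ per unknown, and there are so few blocks that all remaining dense computations cost $O(n)$.

These results are asymptotic. Our block size is large, and we claim neither practical speed nor stability in standard floating point arithmetic.

\medskip
{\bf 1.3. Related works.}
For exact superfast algorithms see \cite{P01}. Later work, including the recent deterministic algorithms of \cite{KN26}, improves the dependence on the displacement rank but keeps a logarithmic factor over polynomial multiplication. Preconditioned conjugate gradients reach $O(n\log n)$ for a fixed tolerance under assumptions on the generating function \cite{CN96}. Structured Newton iteration with homotopy \cite[Chapter 6]{P01} applies generally, but its number of FFT-based steps grows with the logarithm of the condition number.

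The transformation of matrix structures is due to \cite{P90}; see also \cite{GKO95}. It was combined with hierarchical LRA in \cite{MRT05}, \cite{CGS07}, \cite{XXG12}, \cite{P15}, and \cite{BKW25}, which are the closest earlier solvers. For a fixed tolerance the hierarchical stage of \cite{XXG12} already takes $O(n)$ operations, and \cite{BKW25} gives a deterministic construction with explicit error bounds. These solvers operate with dense generators, and their bounds have order $np^2$ or more. Fast matrix multiplication would lower the exponent of $p$, but not below 1. We know of no earlier $O(n\log n)$ bound for general Toeplitz systems with $p$ of order $\log n$.

For {\em multiplication} by a Cauchy matrix, Pan, Reif, and Tate \cite{PRT92} obtained polylogarithmic dependence on $p$ by applying fast polynomial arithmetic within FMM. We carry their principle over to inversion. The individual tools are known, and we credit them where they appear. Our contribution is their combination, which avoids the factors $C$ and $R$, and the resulting arithmetic and Boolean bounds.

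\medskip
{\bf 1.4. Organization of the paper.}
Part I (Sections \ref{sdef}--\ref{sca}) collects the tools. In Part II we state Main Results 1 and 2 (Section \ref{smain}), present the algorithm and prove its correctness (Section \ref{salg}), and estimate its cost (Section \ref{scost}). Part III (Sections \ref{sover} and \ref{sbool}) covers the Boolean cost. The Appendix reduces multiplication to Toeplitz systems.

\bigskip
{\bf\large PART I. BACKGROUND MATERIAL}

\section{Basic Definitions and a Lemma}\label{sdef}

$\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, ${\bf i}=\sqrt{-1}$, and ${\bf e}_j$ is the $j$th coordinate vector. $W^T$ is the transpose without conjugation, and $W_{\alpha,\beta}$ is the submatrix with row set $\alpha$ and column set $\beta$. Logarithms are binary, $n\ge2$, and $L:=\lceil\log n\rceil$.

In Parts I and II an {\em operation} is an exact arithmetic operation on complex numbers, a test for zero, or a comparison of real numbers. Roots of unity of order $O(n)$ and the number $\sqrt{2/(n+1)}$ are given as constants. A convolution of length $N$ takes $O(N\log N)$ operations.

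Fix a strictly monotone sequence of real {\em knots} $x_1,\dots,x_n$ and positive numbers $h$ and $\Lambda$ such that
\begin{equation}\label{eqspread}
2h\le|x_i-x_j|\le2h\Lambda\quad{\rm for}~i\ne j.
\end{equation}
Thus $\Lambda\ge n-1$. Write $X:=\diag(x_j)$. The {\em cosine knots} are
$$x_j=2\cos\theta_j,\qquad\theta_j=j\pi/(n+1).$$
Since $x_i-x_j=-4\sin\frac{\theta_i+\theta_j}2\sin\frac{\theta_i-\theta_j}2$, they satisfy (\ref{eqspread}) with $h=2/(n+1)^2$ and $\Lambda=(n+1)^2$. Let $\nu:=1$ for the cosine knots and $\nu:=2$ otherwise.

\begin{definition}
A matrix $W$ is {\em Cauchy-like} with a {\em generator} $(G,H)$ of {\em length} $\rho\ge1$ if
$$XW-WX=GH^T,\qquad G,H\in\mathbb C^{n\times\rho}.$$
Then $w_{ij}={\bf g}_i^T{\bf h}_j/(x_i-x_j)$ for $i\ne j$, where ${\bf g}_i^T$ and ${\bf h}_j^T$ are rows of $G$ and $H$. The equation does not constrain the diagonal of $W$. A {\em representation} of $W$ consists of a generator and the diagonal. We use the same terms for matrices on a set of consecutive knots.
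\end{definition}

\begin{lemma}\label{lemul}
Let $N\ge2$.

(i) A Cauchy matrix $(1/(u_i-v_j))$ with at most $N$ rows and columns, for complex $u_i\ne v_j$, can be multiplied by a vector in $O(N\log^2N)$ operations.

(ii) Given a representation of a Cauchy-like matrix $B$ on $N$ consecutive knots, one can multiply any submatrix of $B$ or $B^T$ by a vector in $O(\rho N\log^\nu N)$ operations. For the cosine knots, $O(\rho)$ convolutions of length $O(N)$ and $O(\rho N)$ other operations suffice.

(iii) At the cost stated in (ii) one can recover the diagonal of $B$ from a generator, a vector ${\bf v}$ without zero entries, and $B{\bf v}$.
\end{lemma}

\begin{proof}
Let $K$ have the entries $1/(x_i-x_j)$ off the diagonal and zeros on it. Claim (i) and the same bound for $K$ are proved in \cite{G88}. For the cosine knots,
$$\frac1{x_i-x_j}=-\frac1{4\sin\theta_i}\Big(\cot\frac{\theta_i+\theta_j}2+\cot\frac{\theta_i-\theta_j}2\Big).$$
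Up to a diagonal correction, $K$ is therefore a diagonally scaled sum of a Hankel and a Toeplitz matrix. We tabulate these sines and cotangents once, in $O(n)$ operations.

The off-diagonal part of $B$ is $B^\circ=\sum_{a=1}^\rho\diag(G{\bf e}_a)K\diag(H{\bf e}_a)$. This gives (ii), where for a submatrix we pad the vector with zeros. Finally, $b_{ii}=(B{\bf v}-B^\circ{\bf v})_i/v_i$.
\end{proof}

\section{From Toeplitz to Cauchy-like Matrices}

Let $Z$ be the $n\times n$ down-shift matrix and $Y:=Z+Z^T$. Our input is a matrix $T$ given by its first column and by $G,H\in\mathbb C^{n\times\rho}$ such that
\begin{equation}\label{eqdisp}
YT-TY=GH^T.
\end{equation}

\begin{example}\label{ex1}
If $T$ is Toeplitz, Hankel, or a sum of such matrices, then $YT-TY$ vanishes outside its first and last rows and columns. We obtain (\ref{eqdisp}) with $\rho=4$ in $O(n)$ operations.

Next let $T$ be Toeplitz-like, that is, $T-ZTZ^T=G_0H_0^T$, where $G_0$ and $H_0$ have $d$ columns. For a Sylvester matrix, $d\le2$. Since $Z^TZ=I-{\bf e}_n{\bf e}_n^T$,
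$$YT-TY=Z^TG_0H_0^T-G_0H_0^TZ+ZT{\bf e}_n{\bf e}_n^T-{\bf e}_n{\bf e}_n^TTZ^T.$$
Thus $\rho=2d+2$. A row or column of $T=\sum_jZ^jG_0H_0^T(Z^T)^j$ costs $O(d)$ convolutions. Hankel-like matrices are covered as well, because the reversal matrix commutes with $Y$.
\end{example}

The sine matrix $S:=\sqrt{2/(n+1)}\,(\sin j\theta_k)_{j,k=1}^n$ satisfies $S=S^T=S^{-1}$, and $SYS=X$ for the cosine knots. A product $S{\bf v}$ is a part of a discrete Fourier transform of length $2n+2$. It therefore reduces to one convolution and diagonal scalings \cite{B70}.

\begin{lemma}\label{letr} {\rm(Cf. \cite{P90}, \cite{GKO95}.)}
Under (\ref{eqdisp}) the matrix $W=STS$ is Cauchy-like on the cosine knots. Its representation can be computed by $O(\rho)$ convolutions of length $O(n)$ and $O(\rho n)$ other operations.
\end{lemma}

\begin{proof}
We have $XW-WX=(SG)(SH)^T$. The vector ${\bf v}=S{\bf e}_1$ has no zero entries, and $W{\bf v}=ST{\bf e}_1$. Apply Lemma \ref{lemul} (iii).
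\end{proof}

\section{Exact Inversion of a Cauchy-like Block}

The next lemma is the recursion of \cite{BA80} and \cite{M80} in the form of \cite{C99}, which needs no compression of generators. Since a generator does not constrain the diagonal, we can repair zero pivots without changing the generator.

\begin{lemma}\label{leinv}
Let $B$ be a Cauchy-like matrix on $N$ consecutive knots, given by a representation with generator $(G,H)$, and let $\delta\ne0$. In $O(\rho^2N\log^{\nu+1}(2N))$ operations one can compute a diagonal matrix $\Delta$ with entries in $\{0,\delta\}$ such that $D:=B+\Delta$ is nonsingular, together with $\det D$, the diagonal of $D^{-1}$, and the matrices $P:=D^{-1}G$ and $Q:=D^{-T}H$. These represent $D^{-1}$, because
\begin{equation}\label{eqinv}
XD^{-1}-D^{-1}X=-PQ^T.
\end{equation}
\end{lemma}

\begin{proof}
Multiply $XD-DX=GH^T$ by $D^{-1}$ on both sides to obtain (\ref{eqinv}).

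For $N=1$ take $\Delta=\delta$ if $B=0$ and $\Delta=0$ otherwise. For $N>1$ split the knots into halves. Apply the algorithm to $B_{11}$ and obtain $D_1=B_{11}+\Delta_1$, $P_1$, and $Q_1$. Let $B':=B_{22}-B_{21}D_1^{-1}B_{12}$. Combine (\ref{eqinv}) for $D_1$ with
$$X_2B_{21}=B_{21}X_1+G_2H_1^T,\qquad B_{12}X_2=X_1B_{12}-G_1H_2^T$$
to obtain
\begin{equation}\label{eqschur}
X_2B'-B'X_2=(G_2-B_{21}P_1)(H_2-B_{12}^TQ_1)^T.
\end{equation}
Compute this generator. Recover the diagonal of $B'$ from its product with the vector ${\bf 1}$ of ones, and apply the algorithm to $B'$ to obtain $D_2=B'+\Delta_2$.

For $\Delta=\diag(\Delta_1,\Delta_2)$, the matrix $D_2$ is the Schur complement of $D_1$ in $D$. Hence $\det D=\det D_1\det D_2\ne0$. By block elimination, multiplying a vector by $D^{-1}$ or $D^{-T}$ takes $O(1)$ products with $D_1^{-1}$, $D_2^{-1}$, $B_{12}$, $B_{21}$, or their transposes. Compute $P$, $Q$, and $D^{-1}{\bf 1}$ in this way, and recover the diagonal of $D^{-1}$.

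Apart from the two recursive calls we have applied Lemma \ref{lemul} $O(\rho)$ times, at a total cost in $O(\rho^2N\log^\nu N)$. Sum over the levels of the recursion.
\end{proof}

\section{Cross-Approximation of the Cauchy Kernel}\label{sca}

Write $k(x,y):=1/(x-y)$. For lists $s=(s_a)_{a=1}^r$ and $t=(t_a)_{a=1}^r$ of $2r$ distinct numbers, define entrywise the row $k(x,t)$, the matrix $k(s,t)$, and the column $k(s,y)$. The error of cross-approximation is a ratio of two Cauchy determinants. This gives the classical identity (cf. \cite{O07})
\begin{equation}\label{eqca}
k(x,t)\,k(s,t)^{-1}k(s,y)=k(x,y)\Big(1-\frac{\phi(x)}{\phi(y)}\Big),\qquad\phi(z):=\prod_{a=1}^r\frac{z-s_a}{z-t_a}.
\end{equation}

We use geometrically spaced points, as in \cite{N64}, but move them off the real line. For an integer $q\ge1$ let
\begin{equation}\label{eqr}
r:=q\lceil\log(2\Lambda)\rceil+q,\qquad\lambda_a:=h(1+1/q)^{a-1},\quad a=1,\dots,r.
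\end{equation}

\begin{lemma}\label{leca}
Let $\zeta$ be the midpoint of two adjacent knots, let $\sigma\in\{1,-1\}$, and let
$$s_a=\zeta+(\sigma+{\bf i})\lambda_a,\qquad t_a=\zeta-(\sigma+{\bf i})\lambda_a.$$
Then $|\phi(x)/\phi(y)|\le2^{-q}$ for all knots $x$ and $y$ with $\sigma(x-\zeta)>0>\sigma(y-\zeta)$.
\end{lemma}

\begin{proof}
The number $u=|x-\zeta|$ lies in $[h,2h\Lambda]$. With $\xi_a=\lambda_a/u$ we have
$$\Big|\frac{x-s_a}{x-t_a}\Big|^2=\frac{1-2\xi_a+2\xi_a^2}{1+2\xi_a+2\xi_a^2}.$$
This ratio is less than 1, and it is at most $1/2$ for $1\le\xi_a\le e$.

Recall that $2\le(1+1/q)^q<e$. The first index $a$ with $\lambda_a\ge u$ satisfies $a\le r-q+1$ and $\xi_a\le1+1/q$. Hence $\xi_a,\dots,\xi_{a+q-1}$ lie in $[1,e]$, and $|\phi(x)|\le2^{-q/2}$. Reflection about $\zeta$ exchanges $s$ and $t$, so the same argument gives $|\phi(y)|\ge2^{q/2}$.
\end{proof}

For every choice of $\zeta$ and $\sigma$,
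\begin{equation}\label{eqhalf}
{\rm Im}\,s_a\ge h,\qquad{\rm Im}\,t_a\le-h,
\end{equation}
and $k(s,t)^{-1}=(\sigma+{\bf i})\Omega^{-1}$ for the fixed matrix $\Omega:=(1/(\lambda_a+\lambda_b))_{a,b=1}^r$.

\bigskip
{\bf\large PART II. SUPERFAST MULTIPOLE INVERSION}

\section{Arithmetic Cost: Main Results}\label{smain}

\begin{theorem}\label{th1} {\bf (Main Result 1)}
Let a nonzero matrix $T\in\mathbb C^{n\times n}$ be given by its first column and by $G,H\in\mathbb C^{n\times\rho}$ satisfying (\ref{eqdisp}). Let $p$ be a positive integer. There is a nonsingular matrix $\tT$ with $\|\tT-T\|\le2^{-p}\|T\|$ such that, for any vector ${\bf b}$, a deterministic algorithm computes $\tT^{-1}{\bf b}$ and $\det\tT$ by $O(\rho)$ convolutions of length $O(n)$ and
$$O\big(\rho^2n\log^2(\rho+p+\log n)\big)$$
further operations. For bounded $\rho$, in particular for Toeplitz and Hankel matrices, the total is $O(n\log n+n\log^2p)$.
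\end{theorem}

\begin{theorem}\label{th2} {\bf (Main Result 2)}
Let $W$ be a nonzero $n\times n$ Cauchy-like matrix on monotone real knots satisfying (\ref{eqspread}), given by a representation with a generator of length $\rho$. Let $p$ be a positive integer. There is a nonsingular matrix $\tW$ with $\|\tW-W\|\le2^{-p}\|W\|$ such that, for any vector ${\bf b}$, Algorithm \ref{alg} computes $\tW^{-1}{\bf b}$ and $\det\tW$ in
$$O\big(\rho^2n\log^{\nu+1}(\rho+p+\log\Lambda)\big)$$
operations. Here $\nu=1$ for the cosine knots and $\nu=2$ in general.
\end{theorem}

\begin{corollary}\label{cofwd}
Under the assumptions of Theorem \ref{th1}, let $\rho$ be bounded and let $T$ be nonsingular. Given $\kappa\ge\|T\|\,\|T^{-1}\|$ and $0<\epsilon<1$, one can compute $T^{-1}{\bf b}$ and $\det T$ with relative error at most $\epsilon$ in
$$O\big(n\log n+n(\log\log(n\kappa/\epsilon))^2\big)$$
operations. This is $O(n\log n)$ if $\log(\kappa/\epsilon)\le2^{\sqrt{\log n}}$.
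\end{corollary}

\begin{proof}
Take $p=\lceil\log(2n\kappa/\epsilon)\rceil$. Then $\tT=T(I+E)$ with $\|E\|\le\epsilon/(2n)$. Hence $\|(I+E)^{-1}-I\|\le\epsilon$ and $|\det(I+E)-1|\le e^{\epsilon/2}-1\le\epsilon$.
\end{proof}

Under the stated bound on the condition number, the corollary covers the Yule--Walker and Pad\'e equations, the determinant of a stationary covariance matrix, and the resultant of two polynomials.

\section{The Main Algorithm and Its Correctness}\label{salg}

Define $r$ by (\ref{eqr}) and set
\begin{equation}\label{eqpar}
q:=p+L+2,\qquad w:=2\rho rL,\qquad m:=w^4.
\end{equation}
Halve the index interval $\{1,\dots,n\}$ recursively, as evenly as possible, until the parts have at most $m$ elements. Call the resulting intervals {\em clusters}. They form a binary tree of depth at most $L$. If $n>m$, then every leaf has at least $m/2$ elements.

\subsection{The approximating matrix}

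Let $\delta$ be $2^{-q}$ times a nonzero entry of $W$. For a leaf $\gamma$ let $\tW_\gamma:=W_{\gamma,\gamma}+\Delta_\gamma$ be the nonsingular matrix of Lemma \ref{leinv}.

For any cluster $\gamma$ let $X_\gamma$, $G_\gamma$, and $H_\gamma$ be the corresponding parts of $X$, $G$, and $H$. For lists $s$ and $t$ define
\begin{align*}
C_\gamma(t)&:=\text{the block row of the matrices }(X_\gamma-t_aI)^{-1}G_\gamma,\\
R_\gamma(s)&:=\text{the block column of the matrices }H_\gamma^T(s_aI-X_\gamma)^{-1}.
\end{align*}
Unlike the CUR factors of \cite{LPS19}, these are not submatrices of $W$. They are scaled columns and rows of its kernel at auxiliary points.

Let a cluster $\tau$ have children $\alpha$ and $\beta$. Apply Lemma \ref{leca} with $\zeta$ between $\alpha$ and $\beta$ and with $\sigma$ equal to the sign of $x_i-\zeta$ for $i\in\alpha$. Denote the resulting lists by $s^\beta$ and $t^\alpha$, and define the {\em nucleus}
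$$U_\alpha:=k(s^\beta,t^\alpha)^{-1}\otimes I_\rho.$$
By (\ref{eqca}), the $(i,j)$th entry of $C_\alpha(t^\alpha)U_\alpha R_\beta(s^\beta)$ is $w_{ij}(1-\phi(x_i)/\phi(x_j))$. Exchange $\alpha$ and $\beta$ to define $s^\alpha$, $t^\beta$, and $U_\beta$. Now put
\begin{equation}\label{eqW}
\tW_\tau:=D+CUR,
\end{equation}
where
\begin{align*}
D&:=\diag(\tW_\alpha,\tW_\beta),& C&:=\diag(C_\alpha(t^\alpha),C_\beta(t^\beta)),\\
U&:=(1+\eta_\tau)\begin{pmatrix}O&U_\alpha\\U_\beta&O\end{pmatrix},& R&:=\diag(R_\alpha(s^\alpha),R_\beta(s^\beta)).
\end{align*}

The scalar $\eta_\tau$ serves to keep $\tW_\tau$ nonsingular. Assume inductively that $D$ is nonsingular. Then
\begin{equation}\label{eqM}
\det\tW_\tau=\det D\,\det M_\tau\quad{\rm for}\quad M_\tau:=I+URD^{-1}C.
\end{equation}
As a polynomial in $\eta_\tau$, $\det M_\tau$ has degree at most $2\rho r$ and takes the value 1 at $\eta_\tau=-1$. It is therefore nonzero at one of the points $j2^{-q}/(2\rho r)$, $j=0,\dots,2\rho r$. Let $\eta_\tau$ be the first such point.

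Let $\tW$ be the matrix obtained at the root. It is nonsingular and does not depend on ${\bf b}$. By Lemma \ref{leca}, $|\widetilde w_{ij}-w_{ij}|\le3\cdot2^{-q}|w_{ij}|$ for $i\ne j$. The diagonal entries change by at most $|\delta|\le2^{-q}\|W\|$. Therefore
\begin{equation}\label{eqerr}
\|\tW-W\|\le2^{-q}(3\|W\|_F+\|W\|)\le4\sqrt n\,2^{-q}\|W\|\le2^{-p}\|W\|.
\end{equation}

\subsection{Reduced inverses}

At the root let $\hC:={\bf b}$ and let $\hR$ have no rows. For a child $\alpha$ of $\tau$ let
$$\hC_\alpha:=\big((\hC_\tau)_{\alpha,:}~\big|~C_\alpha(t^\alpha)\big),\qquad
\hR_\alpha:=\begin{pmatrix}(\hR_\tau)_{:,\alpha}\\R_\alpha(s^\alpha)\end{pmatrix}.$$
Thus $\hC_\gamma=({\bf b}_\gamma~|~C_\gamma(t))$ and $\hR_\gamma=R_\gamma(s)$, where the lists $s$ and $t$ collect at most $rL$ points each along the path from the root to $\gamma$. Define the {\em reduced inverse}
$$\Sigma_\gamma:=\hR_\gamma\tW_\gamma^{-1}\hC_\gamma.$$
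It has at most $w$ rows and columns. We compute it without forming any of its three factors.

At the leaves this relies on the following identity of Christoffel--Darboux type, familiar from the theory of transfer functions \cite{S86}.

\begin{lemma}\label{lecd}
Let $D$ be a nonsingular Cauchy-like matrix with generator $(G,H)$, and let $P=D^{-1}G$ and $Q=D^{-T}H$. For nonreal scalars $s\ne t$ define the $\rho\times\rho$ matrices
$$\Phi(s):=H^T(sI-X)^{-1}P,\qquad\Psi(t):=Q^T(X-tI)^{-1}G.$$
Then
\begin{equation}\label{eqcd}
H^T(sI-X)^{-1}D^{-1}(X-tI)^{-1}G=\frac{\Phi(s)+\Psi(t)-\Phi(s)\Psi(t)}{s-t}.
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{eqinv}),
$$(s-t)D^{-1}=(sI-X)D^{-1}+D^{-1}(X-tI)-PQ^T.$$
Multiply by $H^T(sI-X)^{-1}$ on the left and by $(X-tI)^{-1}G$ on the right.
\end{proof}

For a leaf $\gamma$, the matrix $\tW_\gamma$ is Cauchy-like with generator $(G_\gamma,H_\gamma)$. By (\ref{eqhalf}) no point of an $s$-list belongs to a $t$-list. Hence (\ref{eqcd}) yields all of $\Sigma_\gamma$ except its first column $\hR_\gamma\tW_\gamma^{-1}{\bf b}_\gamma$.

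Above the leaves we use the Woodbury recursion of fast direct solvers (cf. \cite{MR05}, \cite{AD13}).

\begin{lemma}\label{letree}
Let $\tau$ have children $\alpha$ and $\beta$, and use the notation of (\ref{eqW}) and (\ref{eqM}).

(i) From $\Sigma_\alpha$, $\Sigma_\beta$, and the nuclei, one can compute in $O(w^4)$ operations the scalars $\eta_\tau$ and $\det M_\tau$ and the matrices
$$F_\tau:=-M_\tau^{-1}URD^{-1}\hC_\tau\quad{\it and}\quad\Sigma_\tau=\hR_\tau D^{-1}\hC_\tau+\hR_\tau D^{-1}CF_\tau.$$

(ii) Suppose that ${\bf y}_\tau=\tW_\tau^{-1}\hC_\tau{\bf z}_\tau$. Split $F_\tau{\bf z}_\tau$ into two halves, and append them to ${\bf z}_\tau$ to obtain ${\bf z}_\alpha$ and ${\bf z}_\beta$, respectively. Then the two parts of ${\bf y}_\tau$ are $\tW_\alpha^{-1}\hC_\alpha{\bf z}_\alpha$ and $\tW_\beta^{-1}\hC_\beta{\bf z}_\beta$.
\end{lemma}

\begin{proof}
We have
$$(D+CUR)D^{-1}(\hC_\tau+CF_\tau)=\hC_\tau+C(M_\tau F_\tau+URD^{-1}\hC_\tau)=\hC_\tau.$$
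Hence $\tW_\tau^{-1}\hC_\tau=D^{-1}(\hC_\tau+CF_\tau)$. This proves (ii) and the formula for $\Sigma_\tau$.

The definitions of $\hC_\alpha$ and $\hR_\alpha$ partition $\Sigma_\alpha$ into four blocks $\Sigma_\alpha^{ij}$, and likewise for $\beta$. Since $D$ is block diagonal,
\begin{align*}
\hR_\tau D^{-1}\hC_\tau&=\Sigma_\alpha^{11}+\Sigma_\beta^{11},&
\hR_\tau D^{-1}C&=(\Sigma_\alpha^{12}~|~\Sigma_\beta^{12}),\\
RD^{-1}\hC_\tau&=\begin{pmatrix}\Sigma_\alpha^{21}\\\Sigma_\beta^{21}\end{pmatrix},&
RD^{-1}C&=\diag(\Sigma_\alpha^{22},\Sigma_\beta^{22}).
\end{align*}
All these matrices have at most $w$ rows and columns, and we try at most $w+1$ values of $\eta_\tau$.
\end{proof}

\begin{algorithm}\label{alg} {\bf (Main Algorithm.)}

\noindent{\bf Input:} The knots, $h$, $\Lambda$, a representation of $W\ne O$, a vector ${\bf b}$, and $p$.

\noindent{\bf Output:} ${\bf y}=\tW^{-1}{\bf b}$ and $\det\tW$.

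\noindent{\bf Computations:}
\begin{enumerate}
\item Choose $\delta$ and apply Lemma \ref{leinv} to $W_{\gamma,\gamma}$ for every leaf $\gamma$. If the root is a leaf, output $\tW^{-1}{\bf b}$ and $\det\tW$ and stop.
\item For every leaf $\gamma$, evaluate $\Phi$ and $\Psi$ on its lists, compute $\hR_\gamma\tW_\gamma^{-1}{\bf b}_\gamma$, and assemble $\Sigma_\gamma$ by (\ref{eqcd}).
\item Compute $\Omega^{-1}$. Apply Lemma \ref{letree} (i) from the leaves to the root.
\item Put ${\bf z}=1$ at the root. Apply Lemma \ref{letree} (ii) from the root to the leaves.
\item Output ${\bf y}_\gamma=\tW_\gamma^{-1}(\hC_\gamma{\bf z}_\gamma)$ for every leaf $\gamma$. Output the product of $\det\tW_\gamma$ over the leaves and $\det M_\tau$ over the other clusters.
\end{enumerate}
\end{algorithm}

Correctness follows from Lemmas \ref{lecd} and \ref{letree} and from (\ref{eqM}) and (\ref{eqerr}).

\section{Complexity Analysis}\label{scost}

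\begin{proof}[Proof of Main Result 2]
It remains to bound the cost.

To choose $\delta$, first inspect the diagonal of $W$. If it vanishes, then $GH^T\ne O$. In that case select at most $\rho$ rows of $H$ that span its row space. One of the corresponding columns of $GH^T$ is nonzero and gives a nonzero entry of $W$. This takes $O(\rho^2n)$ operations.

Stage 1 costs $O(\rho^2n\log^{\nu+1}m)$ by Lemma \ref{leinv}. If the algorithm continues, then $n>m$ and there are $O(n/m)$ clusters.

At Stage 2, each entry of $\Phi(s)$ has the form $\sum_{j\in\gamma}v_j/(s-x_j)$. Its values on the whole list are therefore one product of a Cauchy matrix by a vector. The same holds for $\Psi$, and the first column of $\Sigma_\gamma$ takes one product with $\tW_\gamma^{-1}$ and $\rho$ Cauchy products. By Lemma \ref{lemul} all this costs $O(\rho^2m\log^2m)$ per leaf. Assembling $\Sigma_\gamma$ adds $O(w^3)$ operations. Stage 5 is bounded in the same way.

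Stages 3 and 4 cost $O(w^4)=O(m)$ per cluster, hence $O(n)$ in all.

Finally, $\log m=O(\log(\rho+p+\log\Lambda))$ by (\ref{eqr}), (\ref{eqpar}), and $\Lambda\ge n-1$.
\end{proof}

\begin{proof}[Proof of Main Result 1]
Compute a representation of $W=STS$ by Lemma \ref{letr}. Apply Main Result 2 to $W$ and $S{\bf b}$, with $\nu=1$ and $\Lambda=(n+1)^2$. Let $\tT:=S\tW S$. Since $S$ is symmetric and orthogonal,
$$\|\tT-T\|\le2^{-p}\|T\|,\qquad\det\tT=\det\tW,\qquad\tT^{-1}{\bf b}=S\tW^{-1}S{\bf b}.$$
Bound (\ref{eqcost}) follows because $(\log\log n)^2=O(\log n)$.
\end{proof}

\bigskip
{\bf\large PART III. THE BOOLEAN COST}

\section{Overview}\label{sover}

We now count bit operations, with random access to memory.

\begin{theorem}\label{th3} {\bf (Main Result 3)}
Let $p\ge\max\{2,\log n\}$ be an integer. Let the entries of a nonsingular $n\times n$ Toeplitz matrix $T$ and of a vector ${\bf b}$ be integers of absolute value at most $2^p$, and let $\|T^{-1}\|\le2^p$. A deterministic algorithm computes a vector within distance $2^{-p}$ of $T^{-1}{\bf b}$ by $O(1)$ multiplications of $O(np)$-bit integers and $np\log^{O(1)}p$ further bit operations. In particular, $O(np\log n)$ bit operations suffice if $p=\log^{O(1)}n$.
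\end{theorem}

The last claim follows from the first, because $N$-bit integers can be multiplied in $O(N\log N)$ bit operations \cite{HH21}.

We pass to a positive definite system and run Algorithm \ref{alg} in fixed point arithmetic. The main point is that precision $p\log^{O(1)}p$ suffices at the leaves. Above the leaves there is so little work that we can afford any precision polynomial in $p$.

Call a quantity {\em moderate} if its norm is at most $2^{O(p)}$, with an absolute implied constant. All dimensions below are moderate, so the choice of norm is immaterial. To compute a quantity {\em accurately} means to compute it within $2^{-cp}$ for any prescribed constant $c$, on which the implied constants in the cost may depend. The notation $\widetilde O$ hides powers of $\log p$.

We use two standard facts for a precision $\ell\ge p$. A convolution of vectors of length $N=O(n)$ with $O(\ell)$-bit entries reduces, at linear cost, to $O(1)$ multiplications of $O(N\ell)$-bit integers \cite{S82}. Each sine, cosine, or cotangent that we need can be computed to $\ell$ bits in $\ell\log^{O(1)}\ell$ bit operations \cite{B76}. We also need the following known bound (cf. \cite{K98}).

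\begin{lemma}\label{levan}
Let $V=(\xi_i^{j-1})_{i,j=1}^k$ with $k\ge2$ and $|\xi_i|\le1$, and let $\|{\bf v}\|\le2^{O(k)}$. From these data, given to $O(k\log^2k)$ bits, one can compute $V{\bf v}$ and $V^T{\bf v}$ within $2^{-k}$ in $k^2\log^{O(1)}k$ bit operations.
\end{lemma}

\begin{proof}
Compute $V{\bf v}$ by a remainder tree. The vector $V^T{\bf v}$ lists the coefficients of $\sum_iv_i/(1-\xi_iz)$ modulo $z^k$; compute it by adding the fractions pairwise and dividing once. Perform all divisions by Newton's iteration for power series.

Both algorithms have $O(\log^2k)$ layers of polynomial products, sums, reversals, and truncations, with $O(k)$ coefficients per layer. Every product of some of the factors $1-\xi_iz$ has coefficients bounded by $2^{O(k)}$, and so does its reciprocal modulo $z^k$. Hence the same bound holds for all exact intermediate results. Each layer thus amplifies errors by at most $2^{O(k)}$, and precision $O(k\log^2k)$ suffices.
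\end{proof}

\section{Proof of Main Result 3}\label{sbool}

\subsection{Reduction to a positive definite system}\label{ssred}

By Example \ref{ex1}, $YT-TY=G_0H_0^T$ for moderate real matrices $G_0$ and $H_0$ with four columns. The matrix $A=T^TT$ satisfies
$$YA-AY=(T^TG_0)H_0^T-H_0(T^TG_0)^T.$$
Thus $SAS$ is Cauchy-like with generator $(G,GJ^T)$, where
$$G=S(T^TG_0~|~H_0),\qquad J=\begin{pmatrix}O&I_4\\-I_4&O\end{pmatrix}.$$
By Lemma \ref{letr} we can accurately compute $G$, the diagonal ${\bf d}$ of $SAS$, and ${\bf f}=ST^T{\bf b}$. This takes $O(1)$ convolutions and diagonal scalings, all with moderate data, at precision $O(p)$.

For {\em every} real $G$, the matrix $GJG^T$ is skew-symmetric and so has zero diagonal. Hence every real pair $(G,{\bf d})$ represents a symmetric Cauchy-like matrix exactly, and rounding does not destroy the structure.

From now on let $G$, ${\bf d}$, and ${\bf f}$ be the rounded data, and let $W$ be the matrix that $(G,{\bf d})$ represents on the exact cosine knots. For a large enough precision in $O(p)$, the matrix $W$ is positive definite, $W$ and $W^{-1}$ are moderate, and
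$$\|SW^{-1}{\bf f}-T^{-1}{\bf b}\|\le2^{-p-2}.$$

Define $\tW$ as in Section \ref{salg}, with $\rho=8$, right-hand side ${\bf f}$, all $\Delta_\gamma=O$, and all $\eta_\tau=0$. Choose $q\ge p$ in $O(p)$ so large that, by (\ref{eqerr}),
$$\|\tW-W\|\le\tfrac12\|W^{-1}\|^{-1}\quad{\rm and}\quad\|\tW^{-1}{\bf f}-W^{-1}{\bf f}\|\le2^{-p-2}.$$
Every $\tW_\tau$ is then close enough to the positive definite block $W_{\tau,\tau}$ to have a moderate inverse. Keep $w=2\rho rL$, so that $p\le w\le p^{O(1)}$. Take $m=w^{c_0}$ for an integer constant $c_0\ge4$ to be fixed in Section \ref{sstree}. Then $\log m=O(\log p)$.

By (\ref{eqhalf}), the matrices $\hC_\gamma$ and $\hR_\gamma$ and the factors $1/(s-t)$ in (\ref{eqcd}) are moderate. So are the nuclei. Indeed, the formula for the inverse of a Cauchy matrix gives
$$|(\Omega^{-1})_{ab}|=\frac{4\lambda_a\lambda_b}{\lambda_a+\lambda_b}\,\pi_a\pi_b,\qquad\pi_a:=\prod_{j\ne a}\frac{\lambda_a+\lambda_j}{|\lambda_a-\lambda_j|}.$$
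With $\omega=\frac12\ln(1+1/q)$ we have
$$\ln\pi_a\le2\sum_{j\ge1}\ln\coth(j\omega)\le\frac2\omega\int_0^\infty\ln\coth v\,dv=O(q).$$

It suffices to compute $\tW^{-1}{\bf f}$ accurately in $\widetilde O(np)$ bit operations. One more multiplication by $S$ then completes the solution.

\subsection{Inversion at the leaves}\label{ssleaf}

In Lemma \ref{leinv} we now have $Q=PJ^T$, and the generator in (\ref{eqschur}) again has the form $(G',G'J^T)$. Thus each recursive call receives a real pair $\chi=(G,{\bf d})$, representing a matrix $B$, and should return
$$\Inv(\chi):=(B^{-1}G,~\text{the diagonal of }B^{-1}).$$

Consider first the run without rounding errors. Let a call work on an interval $\mathcal I$, and let $\mathcal K$ be the part of the leaf preceding $\mathcal I$. Elimination in stages has the same result as elimination at once. Hence the matrix and the generator of this call are
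$$W_{\mathcal I,\mathcal I}-W_{\mathcal I,\mathcal K}W_{\mathcal K,\mathcal K}^{-1}W_{\mathcal K,\mathcal I}\quad{\rm and}\quad G_{\mathcal I}-W_{\mathcal I,\mathcal K}W_{\mathcal K,\mathcal K}^{-1}G_{\mathcal K}.$$
The former has its spectrum between the extreme eigenvalues of $W$, and the latter is moderate, uniformly over all calls. We refer to the data of this run as {\em exact}.

Besides its two recursive calls, a call evaluates two polynomial maps. One forms the input of the second call, and the other merges the outputs. Each consists of $O(1)$ convolutions, entrywise products, and sums, with moderate coefficients. Measure distances by the largest entry. Then there is $\Gamma$ with $8\le\Gamma\le2^{O(p)}$ having the following properties for all calls.
\begin{itemize}
\item Within distance $1/\Gamma$ of the exact input, $B$ is positive definite and $\Inv$ is $\Gamma$-Lipschitz.
\item Within distance 1 of their exact arguments, the two polynomial maps are $\Gamma$-Lipschitz.
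\item In these neighborhoods, arithmetic with absolute roundoff $u$ evaluates the two maps, and $\Inv$ in the scalar case, within $\Gamma u$.
\end{itemize}

Put $\varrho_j:=\Gamma^{-3j-1}$ and $e_j:=\Gamma^{4j+1}u$, and let $u\le\Gamma^{-7\lceil\log m\rceil-2}$. Then $e_j\le\varrho_j$ for $j\le\lceil\log m\rceil$.

\begin{lemma}
Let $j\le\lceil\log m\rceil$. If a call on at most $2^j$ knots receives an input $\chi$ within $\varrho_j$ of its exact input, then its output is within $e_j$ of $\Inv(\chi)$.
\end{lemma}

\begin{proof}
Use induction on $j$; the scalar case is immediate. The first recursive call receives a part $\chi_1$ of $\chi$ and returns $\Inv(\chi_1)$ within $e_{j-1}$.

Let $\chi_2$ be the input of the second call that error-free computation would derive from $\chi$. It lies within $\Gamma^2\varrho_j$ of the exact input of that call. The input actually computed lies within $\Gamma e_{j-1}+\Gamma u\le2\Gamma e_{j-1}$ of $\chi_2$. Since
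$$\Gamma^2\varrho_j+2\Gamma e_{j-1}\le\Gamma^3\varrho_j=\varrho_{j-1},$$
the induction hypothesis applies. The second output is therefore within $e_{j-1}+2\Gamma^2e_{j-1}\le3\Gamma^2e_{j-1}$ of $\Inv(\chi_2)$. All these arguments lie in the neighborhoods listed above.

The pair $\chi$ itself represents a positive definite Cauchy-like matrix. Hence error-free merging of $\Inv(\chi_1)$ and $\Inv(\chi_2)$ gives $\Inv(\chi)$. The computed output differs from it by at most $3\Gamma^3e_{j-1}+\Gamma u\le e_j$.
\end{proof}

Precision $O(p\log m)=O(p\log p)$ thus suffices to perform Stage 1 accurately. The convolutions have length $O(m)$, and so this stage costs $\widetilde O(np)$. So does the accurate application of the leaf inverses to moderate vectors. This completes the proof if $n\le m$. Hereafter let $n>m$.

\subsection{Cauchy products at the leaves}\label{sscauchy}

Stages 2 and 5 require, for each leaf $\gamma$, a bounded number of products of moderate vectors by a matrix $(1/(s_a-x_j))_{a,\,j\in\gamma}$ or its transpose. Here there are at most $w$ points $s_a$, and $|{\rm Im}\,s_a|\ge h$. We compute such a product accurately in $\widetilde O(mp)$ bit operations by one level of multipole expansions.

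Divide $\gamma$ into runs of between $w^2$ and $2w^2$ consecutive knots. Call a run with center $c$ and half-length $l$ {\em near} to $s$ if $|s-c|<2l$. The runs near to $s$ with $l_0\le l<2l_0$ span disjoint intervals within distance $6l_0$ of ${\rm Re}\,s$. There are at most six of them. By (\ref{eqspread}), each point $s$ therefore has $O(L)$ near runs. The matrix entries from near runs number $O(w\cdot L\cdot w^2)=O(m)$, and we use them directly.

For a knot $x$ in any other run, write $\xi=(x-c)/l\in[-1,1]$. Then
$$\Big|\frac1{s-x}-\sum_{j=0}^{k-1}\frac{l^j}{(s-c)^{j+1}}\,\xi^j\Big|\le\frac{2^{-k}}h.$$
Take $k$ to be a large enough constant multiple of $p$. Up to this error, the remaining part of the matrix is a product of two matrices.

The first holds the coefficients $l^j/(s-c)^{j+1}$, with zeros for near runs. It has $O(w\cdot km/w^2)=O(m)$ entries, each bounded by $1/h$, and we apply it directly. The second holds the powers $\xi^j$. After padding, its nonzero part consists of $O(m/k)$ transposed Vandermonde blocks of size $k\times k$. By Lemma \ref{levan}, it and its transpose can be applied in $\widetilde O(mk)$ bit operations.

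Assembling $\Sigma_\gamma$ by (\ref{eqcd}) takes $O(w^2)$ more operations on moderate numbers. Thus Stage 2 can be performed accurately at a total cost in $\widetilde O(np)$. The same holds for Stage 5, provided that the vectors ${\bf z}_\gamma$ are moderate and are given accurately.

\subsection{The passes through the tree}\label{sstree}

An estimate made level by level would require $O(pL)$ correct bits in the leaf data, which we cannot afford. We use a closed formula instead.

Fix a cluster $\tau$. Let $\mathcal D$, $\mathcal C$, $\mathcal R$, and $\Sigma$ be the block diagonal matrices with blocks $\tW_\gamma$, $\hC_\gamma$, $\hR_\gamma$, and $\Sigma_\gamma$, respectively, over the leaves $\gamma\subseteq\tau$. Unrolling (\ref{eqW}) gives
$$\tW_\tau=\mathcal D+\mathcal C\,\mathcal U\mathcal R,\qquad\hC_\tau=\mathcal CE_1,\qquad\hR_\tau=E_2\mathcal R.$$
Here $\mathcal U$ consists of zeros and copies of the nuclei, and $E_1$ and $E_2$ have entries 0 and 1. Since $\Sigma=\mathcal R\mathcal D^{-1}\mathcal C$, direct multiplication verifies that
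\begin{equation}\label{eqglobal}
(I+\mathcal U\Sigma)^{-1}=I-\mathcal U\mathcal R\tW_\tau^{-1}\mathcal C.
\end{equation}
This matrix is moderate, uniformly in $\tau$.

Let $\Sigma'_\gamma$ be the computed leaf matrices, and suppose first that Stages 3 and 4 process them without rounding. Lemma \ref{letree} uses only the block structure of its matrices. The stages therefore act exactly as they would for the problem with the same nuclei and with leaf data
$$\tW_\gamma=I,\qquad\hC_\gamma=I,\qquad\hR_\gamma=\Sigma'_\gamma.$$
In that problem the matrix of the cluster $\tau$ is $I+\mathcal U\Sigma'$. By (\ref{eqglobal}) it has a moderate inverse once $\Sigma'$ is accurate enough.

Consequently all the matrices $M_\tau$ of that problem are nonsingular, by (\ref{eqM}). Their inverses are moderate, because $M_\tau^{-1}=I-UR\tW_\tau^{-1}C$ holds there as in (\ref{eqglobal}). Stage 3 produces the moderate matrices
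$$E_2\Sigma'(I+\mathcal U\Sigma')^{-1}E_1.$$
Stage 4 produces leaf vectors whose concatenation is the solution $(I+\mathcal U\Sigma')^{-1}E_1$ of that problem, with $\tau$ the root. This vector is moderate, and every intermediate vector ${\bf z}_\tau$ is a subvector of it. By (\ref{eqglobal}), it differs from its value for $\Sigma'=\Sigma$ by at most $2^{O(p)}\|\Sigma'-\Sigma\|$. Thus accurate leaf data yield accurate vectors ${\bf z}_\gamma$.

It remains to account for rounding within Stages 3 and 4. Perform the step at each cluster in exact rational arithmetic, which is possible because the nuclei have rational real and imaginary parts, and round its output. All the quantities above are moderate, so each of the at most $2L$ levels amplifies errors by a moderate factor. Precision $O(pL)$ therefore suffices.

A step then costs $w^{O(1)}$ bit operations, as does the computation of $\Omega^{-1}$, and the exponent does not depend on $c_0$. Choose $c_0\ge4$ at least as large as this exponent. The $O(n/m)$ steps cost $O(n)$ bit operations in all. Together with Sections \ref{ssred}--\ref{sscauchy}, this proves Main Result 3. \qed

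\bigskip
{\bf\Large Appendix:} {\bf Multiplication reduces to Toeplitz systems}

\medskip
The following standard reduction shows that the convolutions in Main Result 1 and the integer products in Main Result 3 are inherent in the problem.

\smallskip
{\bf Example.} Let $a(z)$ and $b(z)$ have degree less than $k$, let $n=4k$, and let ${\bf b}$ be the coefficient vector of $b(z)$, padded with zeros. The matrix $T=I-Z^{2k}a(Z)$ is Toeplitz, and $T^{-1}=I+Z^{2k}a(Z)$. Hence the last $2k$ entries of $T^{-1}{\bf b}$ list the coefficients of $a(z)b(z)$.

Scale $a(z)$ so that the moduli of its coefficients sum to at most $1/2$. Then $T$ has condition number at most $9/4$, and any solver attaining (\ref{eqback}) approximates a general convolution.

Alternatively, let the coefficients be integers of at most $p/2$ bits, with $p\ge2\log n$. Then $T$ satisfies the assumptions of Main Result 3, and rounding the output recovers $a(z)b(z)$ exactly. After carry propagation this multiplies two arbitrary integers of $k\lfloor p/2\rfloor$ bits.

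We prove no lower bound corresponding to the terms $n\log^2p$ and $np\log^{O(1)}p$.

\end{document}
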